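# Submodular Integer Cover of Bounded Arity and Its Application to Production Planning with Yields and Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factories produce limited numbers of batches and feed a capacitated network in which every arc has its own yield. We seek the cheapest production plan that meets all demands, possibly within a shipping budget. On this problem the greedy algorithm for submodular cover can lose a factor linear in the size of the network.

We treat the problem within the *submodular integer cover (SIC)* framework of Fujito and Yabuta. An instance has *arity* $d$ if its constraint reads "$\varphi(x,\pi)\ge0$ for all $\pi$", where $\varphi$ is nondecreasing in $x$, submodular in $(-x,\pi)$, and a sum of terms each involving at most $d$ of its $n$ variables. We assume that $\varphi$ can be minimized over boxes in polynomial time. When variables and values are $L$-bit integers, we give a randomized $O(d\log(nL))$-approximation. When $\varphi$ is positively homogeneous in a real vector $\pi$ and has polynomially many bits of precision, we give a deterministic $O(d\log n)$-approximation. Unless P = NP, both ratios are optimal up to an absolute constant for every fixed $d\ge2$, and $L$ cannot be dropped from the first.

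For production planning without a budget, this gives a deterministic ratio logarithmic in the number of nodes. With a budget, it gives a randomized ratio logarithmic in the input length. No demand, capacity or budget is violated.

## 1 Introduction

### 1.1 Generalized Supply-Demand Problem

Let $(N,E)$ be a directed network. Node $v$ may produce up to $u_v$ batches of $\kappa_v$ units, at cost $w_v$ per batch. It has demand $b_v$, where a negative demand is a free stock. Arc $e$ accepts at most $c_e$ units, charges $\rho_e\ge0$ for each, and delivers $\gamma_e>0$ units per unit accepted. The *yield* $\gamma_e$ can model spoilage in storage, loss in transit, or the rate at which a machine turns working hours into a particular product. With shipping budget $\beta\geq 0$ and rational data, the *generalized supply-demand (GSD)* problem is

$$
\begin{array}{lll}
\min & \sum_{v\in N}w_vx_v\\
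\text{subject to:} & \kappa_vx_v+\sum_{e\in\delta^-(v)}\gamma_ef_e-\sum_{e\in\delta^+(v)}f_e\ge b_v & v\in N\\
& \sum_{e\in E}\rho_ef_e\le\beta\\
& 0\le f_e\le c_e & e\in E\\
& x_v\in\{0,1,\dots,u_v\} & v\in N,
\end{array}
$$

where $\delta^-(v)$ and $\delta^+(v)$ are the arcs entering and leaving $v$. Flows may be fractional. The case $\rho=0$, $\beta=0$ is called GSD *without a budget*.

The capacitated supply-demand (CSD) problem of Fujito and Yabuta [11] is a bipartite special case with unit yields, no budget, and no effective bounds $u_v$. Its total demand requirement is modeled by one extra node, whose stock is the amount that may go unserved.

### 1.2 Submodular Integer Cover of Bounded Arity

A function $\sigma$ on a product of chains is *submodular* if $\sigma(z)+\sigma(z')\ge\sigma(z\vee z')+\sigma(z\wedge z')$. The *join* $\vee$ and the *meet* $\wedge$ are the componentwise maximum and minimum. Given a nondecreasing submodular $g$ on the integer vectors $0\le x\le u$, SIC asks to minimize $w\cdot x$ subject to $g(x)=g(u)$. We take $w$ to be nonnegative and integral.

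In applications, $g(x)$ is typically a minimum over cuts or prices. We keep these hidden variables in the description.

**Definition 1.** *Let $x\in\prod_{i\in A}\{0,\dots,u_i\}$, and let $\pi$ range over a product of chains indexed by $W$. An SIC instance of* arity $d$ *is given by $w$ and a function $\varphi(x,\pi)$ such that*

1. *$\varphi$ is nondecreasing in $x$;*
2. *$\sigma(\xi,\pi)=\varphi(u-\xi,\pi)$ is submodular;*
3. *$\varphi=\sum_{T\in\mathcal T}\varphi_T$, where $\mathcal T$ is a given family of nonempty sets of at most $d$ variables, and $\varphi_T$ depends only on the variables in $T$.*

*A vector $x$ is* feasible *if $\varphi(x,\pi)\ge0$ for all $\pi$. We assume that $u$ is feasible.*

**Definition 2.** *An instance is* discrete of precision $L$ *if each $\pi_v$ ranges over a set $\{0,\dots,U_v\}$ with $U_v\le2^L$, and*

$$u_i\le2^L,\qquad|\varphi|\le2^L,\qquad\text{every infeasible }x\text{ has a }\pi\text{ with }\varphi(x,\pi)\le-1.\tag{1}$$

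*It is* homogeneous of precision $L$ *if $\pi$ ranges over $\mathbb R_+^W$, $\varphi(x,t\pi)=t\varphi(x,\pi)$ for $t\ge0$, and (1) holds with $\pi$ restricted to $[0,1]^W$.*

The last condition in (1) is automatic when $\varphi$ is integer-valued.

Put $g(x)=\min\{0,\inf_\pi\varphi(x,\pi)\}$, with $\pi\in[0,1]^W$ in the homogeneous case. Partial minimization preserves submodularity [23], and so does truncating a nondecreasing function. Hence Definition 1 describes instances of SIC. Conversely, every SIC instance has arity $|A|$, with $W=\emptyset$ and $\varphi=g(x)-g(u)$. We do not require the individual terms to be submodular, or $g$ to be concave along coordinates.

Write $V=A\cup W$ and $n=|V|$. We may assume $n\ge8$, $2\le d\le n$ and $L\ge1$.

The function is accessed through a *box oracle*. This is a deterministic polynomial-time routine that takes a nonempty bounded box $\Omega$ in the domain of $\sigma$, with rational corners. It returns a rational point $z\in\Omega$ and a rational value $s$ with

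$$\sigma(z)\le s\le\inf_\Omega\sigma+\eta.$$

The permitted error is $\eta=n^{-8d}/L$ for discrete instances and $\eta=2^{-L}n^{-5}$ for homogeneous ones. Polynomial time means polynomial in $n$, $L$, $|\mathcal T|$ and the length of the input.

### 1.3 Related Problems and Previous Work

For integer-valued set functions, Wolsey's greedy algorithm has ratio logarithmic in the largest marginal value [24]. This is $O(L)$ for $L$-bit values. Soma and Yoshida [22] treat integer vectors under diminishing returns. Bounds logarithmic in the numerical data are known for capacitated covering and location [2, 5], for source location [19], and for source location with flow-cost bounds [15]. Chandrasekaran, Chekuri and Kulkarni [4] show that hitting all dense sets of a supermodular set function is equivalent to submodular cover. Our formulation in Sect. 2.1 takes a similar view.

Structural ratios are known under further restrictions. Fujito and Yabuta [11] approximate CSD within the largest number of suppliers of one consumer. Koufogiannakis and Young [16] obtain the largest number of decision variables in one constraint. Arity is a different parameter: in GSD the single constraint involves every supplier, yet the arity is 2. For explicit covering integer programs, Kolliopoulos and Young [14] obtain a ratio logarithmic in the number of rows, using the knapsack cover inequalities of [3]. Eliminating the flows from GSD, however, can produce exponentially many rows.

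Submodularity of maximum flows in the capacities of parallel arcs is due to Gale and Politof [12]. Fleischer [10] established submodularity for flows with yields and applied it to machine activation; see also [13, 17]. Those algorithms assign jobs integrally and may exceed the machine capacities.

With yields, greedy is poor even on small data. Take nodes $(r,j)$ for $r\in\{1,2\}$ and $1\le j\le k$. Each row and each column has a supplier of cost 1 and batch size $k$, with unit arcs to its nodes. Node $(r,j)$ has a unit arc to node $j$ of a path $k\to k-1\to\dots\to0$. The path arcs have capacity 4 and yield $1/2$, and all other yields are 1. Node $k$ has stock 2, and node 0 has demand 2. Serving $(r,j)$ delivers $2^{-j}$ to node 0, so greedy buys the $k$ columns in order, although the two rows suffice.

### 1.4 Summary of Results

Given a box oracle, we prove the following.

1. Discrete instances of arity $d$ and precision $L$ have a randomized $O(d\log(nL))$-approximation (Theorem 12). For bounded arity and $L\ge n$, this is exponentially smaller than the greedy bound.
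2. Homogeneous instances have a deterministic $O(d\log n)$-approximation (Theorem 13). Here the precision affects only the running time.
3. For every fixed $d\ge2$, a ratio $c\,d\ln n$ is NP-hard to achieve in both classes, with $c>0$ absolute. Discrete instances of arity 2 have no $O(\log n)$-approximation unless P = NP (Theorem 15).

Table 1 includes the consequences for production planning (Theorem 17 and Corollary 18), where the oracle is a linear program.

**Table 1.** Approximation ratios; $\ell$ is the input length in bits.

| Problem | Greedy approach | This paper |
|---|---|---|
| Discrete SIC of arity $d$ | $O(L)$ for 0-1 vectors and integer values, any arity [24] | $O(d\log(nL))$, randomized |
| GSD without a budget | $\Omega(\lvert N\rvert)$ in the worst case | $O(\log\lvert N\rvert)$, deterministic |
| GSD with a budget | $\Omega(\lvert N\rvert)$ in the worst case | $O(\log\ell)$, randomized |
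| Arc-capacitated source location with flow-cost bounds | logarithmic in total demand and cost [15] | $O(\log\ell)$, randomized |

Greedy pays about the optimal cost each time it halves the remaining deficit. Our algorithm also goes through about $L$ halvings, but it reuses one random sample for all of them. At each scale, a group of surviving certificates of infeasibility either is easy to hit, or has a meet that is nearly tight and rarely hit. Lemma 7 shows that the deficit below the join of such meets is small, which lets us pass to the next scale. This lemma is where arity enters.

The outer loop follows the round-or-cut method of [3], implemented with multiplicative weights [1]. The symmetry argument in Lemma 11 is in the spirit of backwards analysis [21].

## 2 Approximating Submodular Integer Cover

### 2.1 Preliminaries and Hitting Formulation

We try every $\Gamma\in\{0,1,2,4,\dots\}$ up to $2w\cdot u$ and keep the cheapest feasible vector found, with $u$ as the default. By (1), one oracle call decides whether a vector is feasible. The analysis concerns a guess with $\mathrm{OPT}\le\Gamma\le2\,\mathrm{OPT}$.

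For $i\in A$ and $0\le k\le\lceil\log_2n\rceil$, create an *item* $a=(i,k)$ of weight $\omega_a=2^{-k}/3$. Its *level* $t_a$ is the largest integer $t\le u_i$ with $w_it\le2^{-k}\Gamma$. The set $P$ of items satisfies $|P|\le n^2$ and $n^{-2}\le\omega_a\le1$. For any vector $\alpha$ on $P$, write $\alpha(S)=\sum_{a\in S}\alpha_a$.

For $S\subseteq P$, let $x^S_i$ be the largest level of an item $(i,k)\in S$, or 0 if there is none. Then $w\cdot x^S\le3\Gamma\omega(S)$.

A *point* is an element $z=(\xi,\pi)$ of the domain of $\sigma$. It is *negative* if $\sigma(z)<0$. Item $a=(i,k)$ *hits* $z$ if $z_i>u_i-t_a$. The set $H(z)$ of items hitting $z$ satisfies

$$H(0)=\emptyset,\qquad H(z\vee z')=H(z)\cup H(z'),\qquad H(z\wedge z')=H(z)\cap H(z').$$

The points not hit by $S$ are those with $\xi\le u-x^S$. Thus $x^S$ is feasible exactly when $S$ hits every negative point. We call such an $S$ a *cover*.

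**Lemma 3.** *There is a cover $S^*$ with $\omega(S^*)\le1$.*

*Proof.* Let $x^*$ be optimal. For each $i$, take the item $(i,k)$ with the largest $k$ such that $w_ix_i^*\le2^{-k}\Gamma$. Its level is at least $x_i^*$. Either $2^{-k}\le1/n$ or $2^{-k}\Gamma<2w_ix_i^*$. Hence the numbers $2^{-k}$ sum to at most 3. □

It therefore suffices to find a cover whose weight is of the order of the desired ratio.

For a point $h$ and $R\subseteq P$, let $\Omega(h,R)$ be the box of points $z\le h$ not hit by $R$. Define the *deficit*

$$D_h(R)=\max\Big\{0,\,-\inf_{\Omega(h,R)}\sigma\Big\}.$$

One oracle call gives an estimate $\tilde D_h(R)=\max\{0,-s\}$ lying in $[D_h(R)-\eta,\,D_h(R)]$.

**Lemma 4.** *$D_h$ is nonincreasing, and every cover $S$ satisfies*
$$\sum_{a\in S}\big(D_h(R)-D_h(R+a)\big)\ge D_h(R).$$

*Proof.* If $z\in\Omega(h,R)$ and $z'\in\Omega(h,R')$, then $z\wedge z'\in\Omega(h,R\cup R')$ and $z\vee z'\in\Omega(h,R\cap R')$. So $R\mapsto\inf_{\Omega(h,R)}\sigma$ is submodular. It is also nondecreasing, and its truncation $-D_h$ has both properties. Since $D_h(R\cup S)=0$, the inequality follows. □

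These are Wolsey's inequalities [24], applied inside an arbitrary box $[0,h]$.

**Definition 5.** *Fix $y\in\mathbb Q_+^P$ with $\omega\cdot y=1$. A set $C\subseteq P$ is* heavy *if $y(C)>1/(2d)$. A point $z$ is* light *if $H(z)$ is not heavy. A* cut *for $y$ is a vector $\alpha\in[0,1]^P$ such that $\alpha\cdot y\le1/2$ and $\alpha(S)\ge1$ for every cover $S$.*

Put $Y=y(P)$, so that $1\le Y\le n^2$.

We choose $y$ as follows. Start with $\mu_a=1$ for all $a$, and always let $y_a=\mu_a/(\omega_a\mu(P))$. Whenever a cut $\alpha$ for the current $y$ is found, multiply each $\mu_a$ by $1+\alpha_a/(n^2\omega_a)$.

**Lemma 6.** *At most $11n^2\ln n$ such updates can occur.*

*Proof.* An update multiplies $\mu(P)$ by $1+\alpha\cdot y/n^2\le1+1/(2n^2)$. Since $\ln(1+t)\ge t\ln2$ on $[0,1]$, it increases $\sum_{a\in S^*}\omega_a\ln\mu_a$ by at least $(\ln2)/n^2$. That sum starts at 0 and never exceeds $\ln\mu(P)$. After $m$ updates, therefore, $m(\ln2)/n^2\le2\ln n+m/(2n^2)$. □

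The remaining task is to find, for a given $y$, either a cut or a cover of small weight.

### 2.2 Joins and Meets of Light Points

Submodularity bounds the value at a join from above. The next lemma uses bounded arity to bound it from below.

**Lemma 7.** *Let $\tau$ be a submodular sum of terms, each depending only on a set $T\in\mathcal T$. Let $p^v$, $v\in V$, be points such that $p^v$ has the largest $v$th coordinate among them, and put $p^T=\bigvee_{v\in T}p^v$. Suppose that $\tau(p^v)\le\lambda$ for all $v$, and that $\tau\ge0$ on $[0,p^T]$ whenever $T\in\mathcal T$ or $1\le|T|\le2$. Then*
$$\tau\ge-2^dn^{2d+2}\lambda\quad\text{on }[0,p^V].$$

*Proof.* Note that $\lambda\ge0$. Let $\mathcal L$ be the finite sublattice generated by the $p^v$, and let $J_v=\{p^{v'}_v:v'\in V\}$. For $t\in J_v$, let $m(v,t)$ be the meet of the generators whose $v$th coordinate is at least $t$. Then $m(v,t)\le p^v$, and for $z\in\mathcal L$,

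$$z_v\ge t\iff z\ge m(v,t).\tag{2}$$

The backward implication is immediate. The forward one holds for the generators and is preserved by joins and meets. In particular, $z=\bigvee_vm(v,z_v)$ for all $z\in\mathcal L$.

*Upper bound on $\mathcal L$.* If $z\le p^v$, then $\tau(z\vee p^{v'})\ge0$, so $\tau(z\wedge p^{v'})\le\tau(z)+\lambda$. Starting from $p^v$ and meeting with one generator at a time gives $\tau(m(v,t))\le n\lambda$. For any $z$ we have $\tau(z\wedge m(v,t))\ge0$, so $\tau(z\vee m(v,t))\le\tau(z)+n\lambda$. Hence

$$\tau\le n^2\lambda\quad\text{on }\mathcal L.\tag{3}$$

*Expansion on $\mathcal L$.* On the grid $\prod_{v\in T}J_v$, a term depending on $T$ is a linear combination of indicators of conditions "$z_v\ge t_v$ for all $v\in T$", with $t_v\in J_v$. By (2), on $\mathcal L$ such a condition says $z\ge q$, where

$$q=\bigvee_{v\in T}m(v,t_v)\le p^T.$$

Let $Q$ be the set of all these $q$. There are at most $n^2$ points $m(v,t)$, so $|Q|\le n^{2d}$. Collecting terms gives coefficients $c_q$ with

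$$\tau(z)=\sum_{q\in Q,\ q\le z}c_q\qquad(z\in\mathcal L).\tag{4}$$

*Lower bound on the coefficients.* Fix $q\in Q$, arising from $T$ and $(t_v)$. Let $T'$ consist of those $v\in T$ for which some $z\in\mathcal L$ satisfies $z\le q$ and $z_v<t_v$. For $v\in T'$, let $q^v$ be the join of all such $z$. Then $q\not\le q^v$. By (2), every element of $\mathcal L$ strictly below $q$ lies below some $q^v$. Inclusion–exclusion in (4) therefore gives

$$c_q=\sum_{I\subseteq T'}(-1)^{|I|}\,\tau\Big(q\wedge\bigwedge_{v\in I}q^v\Big).$$

All the arguments lie in $\mathcal L\cap[0,p^T]$. By (3) and the hypothesis, their values lie in $[0,n^2\lambda]$. Thus $c_q\ge-2^{d-1}n^2\lambda$, and (4) yields $\tau(p^V)\ge-2^{d-1}n^{2d+2}\lambda$.

*Arbitrary points.* For any $z$ we have $\tau(z\wedge p^v)\ge0$, so $\tau(z\vee p^v)\le\tau(z)+\lambda$. If $z\le p^V$, joining all the generators gives $\tau(z)\ge\tau(p^V)-n\lambda$. □

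From now on let $K=n^{4d}$.

**Lemma 8 (Join).** *Given a list of light points with $\sigma\le\lambda$, where $\lambda\ge\eta$, one can in polynomial time either find a cut or certify that $\sigma\ge-K\lambda$ everywhere below their join.*

*Proof.* The join of the empty list is 0, and $\sigma(0)\ge0$ because $u$ is feasible. Otherwise let $p^v$ be a listed point with largest $v$th coordinate. Call the oracle on $[0,p^T]$ for every $T\in\mathcal T$ and every $T$ with $1\le|T|\le2$.

Suppose a call returns a negative value, with point $z$. Every cover meets $H(z)$, and $y(H(z))\le\sum_{v\in T}y(H(p^v))\le1/2$. So the indicator vector of $H(z)$ is a cut.

Otherwise Lemma 7 applies to $\tau=\sigma+\eta$, with $2\lambda$ in place of $\lambda$. It gives $\sigma\ge-(2^{d+1}n^{2d+2}+1)\lambda\ge-K\lambda$. □

A *blocker* for a box $\Omega$ is a heavy set of items, each of which hits *all* points of $\Omega$ with $\sigma<-\eta$. For example, $P$ is a blocker for the empty box.

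**Lemma 9 (Probe).** *Given a box $\Omega$ on which $\sigma\ge-\theta$, where $\theta\ge0$, one can in polynomial time find either a blocker for $\Omega$ or a light point $p\in\Omega$ with $\sigma(p)\le n^2\theta$.*

*Proof.* For each item $a$, consider the box of points of $\Omega$ not hit by $a$. Put $a$ in $C$ if this box is empty or the oracle returns a nonnegative value on it. If $C$ is heavy, it is a blocker.

Otherwise $C\ne P$, and for each $a\notin C$ we have a negative point $z^a\in\Omega$ not hit by $a$. Their meet $p$ lies in $\Omega$ and has $H(p)\subseteq C$, so it is light. For $z\in\Omega$,

$$\sigma(z\wedge z^a)\le\sigma(z)+\sigma(z^a)-\sigma(z\vee z^a)\le\sigma(z)+\theta.$$

Hence $\sigma(p)\le|P|\theta\le n^2\theta$. □

### 2.3 Scaling Schema

Consider a discrete instance, and put

$$\Delta_j=2^{L-j},\qquad\theta_j=\frac{\Delta_j}{2Kn^2},\qquad r=8n(L+1),\qquad M=64Kn^2(L+1).$$

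The oracle error satisfies $\eta\le1/(6n^2M)$. In particular, $\eta\le\theta_j/2$ for $0\le j\le L$.

A *draw* picks item $a$ with probability $y_a/Y$. Its expected weight is $1/Y$. A *sample* is a sequence of $k=\lceil2Y\ln M\rceil$ independent draws. We also put $k'=\lceil2dY\ln r\rceil$.

The deterministic procedure $\mathsf{Test}(j,h,R)$ takes a point $h$ with $D_h(\emptyset)\le\Delta_j$ and a sample $R$. It has three steps.

1. For each prefix $F$ of $R$ with $\tilde D_h(F)>0$, compute
$$\alpha_a=\min\Big\{1,\ \frac{\tilde D_h(F)-\tilde D_h(F+a)+\eta}{\tilde D_h(F)}\Big\}\qquad(a\in P).\tag{5}$$
If $\alpha\cdot y\le1/2$, report $\alpha$ and stop.
2. If $\tilde D_h(R)>\theta_j-\eta$, report *failure* and stop. Otherwise $\sigma\ge-\theta_j$ on $\Omega=\Omega(h,R)$.
3. For each $v\in V$, run a binary search starting from $t^-=0$ and $t^+=h_v+1$. While $t^+-t^->1$, apply Lemma 9 to $\Omega\cap\{z_v\ge t\}$ at the integer midpoint $t$. A light point sets $t^-=t$, and a blocker sets $t^+=t$. Let $t_v(R)$ be the final value of $t^-$.

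A vector reported in Step 1 is a cut. Indeed, the numerator in (5) is at least $D_h(F)-D_h(F+a)\ge0$. By Lemma 4, these differences sum over any cover to at least $D_h(F)\ge\tilde D_h(F)$.

The search in Step 3 does not need the answers to be monotone in $t$. It ends with

- a blocker $C_v(R)$ for $\Omega\cap\{z_v>t_v(R)\}$, and
- if $t_v(R)>0$, a light point $p$ with $p_v\ge t_v(R)$ and $\sigma(p)\le\Delta_j/(2K)$.

If the procedure stops before Step 3, we set $t_v(R)=0$ for all $v$.

The algorithm is shown in Fig. 1. Its first phase builds a sequence of boxes from auxiliary samples, which are never purchased.

```
Whenever a cut is found, return it.

Phase 1.  Let h^0 be the largest point of the domain.
  For j = 0, ..., L do
     Run Test(j, h^j, .) on r fresh auxiliary samples.
     Let h^(j+1) be the join of all light points obtained.
     Apply Lemma 8 to these points with λ = Δ_j/(2K).

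Phase 2.  Take a fresh sample R and a sequence R' of k' further draws.
  For j = 0, ..., L do run Test(j, h^j, R).
  If R ∪ R' is a cover of weight at most 8(k+k')/Y, return it.
```
**Fig. 1.** Algorithm SCALE for a given vector $y$

By (1) and Lemma 8, as long as no cut has been found,

$$\sigma\ge-\Delta_j\quad\text{on }[0,h^j].\tag{6}$$

So every call of Test meets its precondition.

### 2.4 Analysis

**Lemma 10.** *Fix $j\le L$ and $h$ with $D_h(\emptyset)\le\Delta_j$. On a random sample, Test reports failure with probability at most $1/(8(L+1))$.*

*Proof.* Write $D=D_h$, and let $F_s$ be the prefix of length $s$. Let $X_s=D(F_s)$ if none of $F_0,\dots,F_{s-1}$ gives a cut, and let $X_s=0$ otherwise. We claim that

$$\mathbb E[X_{s+1}\mid F_s]\le\Big(1-\frac1{2Y}\Big)X_s+3\eta.\tag{7}$$

This is clear if one of $F_0,\dots,F_s$ gives a cut. It is also clear if $\tilde D(F_s)=0$, since then $X_{s+1}\le\eta$.

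In the remaining case, $\alpha\cdot y>1/2$ for the vector (5) at $F=F_s$. Moreover, $\alpha_a\tilde D(F_s)\le D(F_s)-D(F_s+a)+2\eta$. Therefore

$$\sum_ay_a\big(D(F_s)-D(F_s+a)\big)\ge\frac{D(F_s)-\eta}2-2\eta Y.$$

Dividing by $Y$ proves (7).

Iterating (7) and using $\Delta_j\ge1$ gives $\mathbb EX_k\le\Delta_j/M+6Y\eta\le2\Delta_j/M$. Failure implies $X_k>\theta_j/2$. By Markov's inequality, its probability is at most $8Kn^2/M=1/(8(L+1))$. □

**Lemma 11.** *With probability at least $1/2$, SCALE returns a cut or a cover of weight $O(d\log(nL))$.*

*Proof.* Regard $R$ and $R'$ as drawn at the start. Write $t^j_v$ and $C^j_v$ for the outputs of $\mathsf{Test}(j,h^j,\cdot)$. Consider four bad events, in which $j$ ranges over the stages reached in Phase 1.

(a) *$\mathsf{Test}(j,h^j,R)$ reports failure for some $j$.* The point $h^j$ is independent of $R$. By Lemma 10 and a union bound, the probability is at most $1/8$.

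(b) *For some $j$ and $v$, $t^j_v(R)$ strictly exceeds $t_v^j$ of every auxiliary sample of stage $j$.* Condition on the stages before $j$. Then $t^j_v$ is a fixed function, evaluated on $r+1$ independent, identically distributed samples. The value at $R$ is the unique maximum with probability at most $1/(r+1)$. The total probability is at most $n(L+1)/(r+1)<1/8$.

(c) *$R'$ misses one of the blockers $C^j_v(R)$.* These sets are heavy and independent of $R'$. Each is missed with probability at most $e^{-k'/(2dY)}\le1/r$. The total is at most $1/8$.

(d) *$\omega(R\cup R')>8(k+k')/Y$.* By Markov's inequality, the probability is at most $1/8$.

Suppose that no bad event occurs and no cut is found. If $R\cup R'$ is not a cover, then by (1) it misses a point $z$ with $\sigma(z)\le-1$. We show by induction that $z\le h^j$ for all $j$.

This is trivial for $j=0$. If $z\le h^j$, then $z\in\Omega(h^j,R)$. For each $v$, some member of $C^j_v(R)$ belongs to $R'$, and so does not hit $z$. Since $\sigma(z)<-\eta$, the definition of a blocker forces $z_v\le t^j_v(R)$. Since (b) does not occur, $t^j_v(R)\le h^{j+1}_v$. Hence $z\le h^{j+1}$.

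Now (6) with $j=L+1$ gives $\sigma(z)\ge-1/2$, a contradiction. So $R\cup R'$ is a cover. Its weight is at most $8(k+k')/Y=O(\ln M+d\ln r)=O(d\log(nL))$. □

Run SCALE repeatedly, updating $y$ after each cut. By Lemmas 6 and 11, a cover appears after an expected $O(n^2\log n)$ runs. For each guess $\Gamma$, we stop after twice this bound. This proves the first main result.

**Theorem 12.** *For discrete SIC instances of arity $d$ and precision $L$ with a box oracle, a randomized polynomial-time algorithm returns a feasible vector whose cost, with probability at least $1/2$, is $O(d\log(nL))\cdot\mathrm{OPT}$.*

NOTE: The proof also handles $m$ such constraints on the same vector $x$. A cover must then hit the negative points of all $m$ functions, so a cut obtained from any one of them remains valid. Run Phase 1 for each function, and use the same $R,R'$ for all of them. Replace $L+1$ by $m(L+1)$ in $r$, in $M$ and in the union bounds, and divide $\eta$ by $m$. The ratio becomes $O(d\log(mnL))$.

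### 2.5 Homogeneous Instances

Under homogeneity a single scale suffices, and the sample can be replaced by a greedy choice.

**Theorem 13.** *For homogeneous SIC instances of arity $d$ and precision $L$ with a box oracle, a deterministic polynomial-time algorithm returns a feasible vector of cost $O(d\log n)\cdot\mathrm{OPT}$.*

*Proof.* By Lemma 6, it suffices to find a cut or a cover of weight $O(d\log n)$ for a given $y$. Put $\theta=1/(2n^2)$. We maintain a point $h$ and light points $p^v$, $v\in V$, with

$$p^v_v\ge h_v\quad\text{and}\quad\sigma(p^v)\le1.$$

Let $\mathbf e^v$ be the $v$th unit vector. For $i\in A$, let $h_i\le u_i$ be the largest integer such that $p^i=h_i\mathbf e^i$ is light. Homogeneity gives $\sigma(p^i)=0$. If $h_i<u_i$, the set $C_i=H((h_i+1)\mathbf e^i)$ is heavy, and each of its members hits every point with $z_i>h_i$. For $v\in W$, start with $h_v=2^{-L}$ and $p^v=h_v\mathbf e^v$.

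Now repeat the following round.

1. Apply Lemma 8 to the points $p^v$ with $\lambda=1$. Return the cut if one is found. Otherwise $D_h(\emptyset)\le K$.
2. Start with $R=\emptyset$. While $\tilde D_h(R)>\theta/2$, add an item $a$ with $\tilde D_h(R+a)\le(1-\omega_a/2)\tilde D_h(R)$.
3. For each $v\in W$ with $h_v<1$, apply Lemma 9 to $\Omega(h,R)\cap\{z_v=h_v\}$. If it gives a light point $(\xi,\pi)$, replace $p^v$ by $(\xi,2\pi)$, double $h_v$, and begin a new round. If every call gives a blocker $C_v$, stop.

The item required in Step 2 exists. By Lemmas 3 and 4, some $a\in S^*$ has $D_h(R+a)\le(1-\omega_a)D_h(R)$, and the oracle error is absorbed because $\eta\le n^{-4}/8\le\omega_a\theta/4$. (If no such item exists, the guess $\Gamma$ is too small and is abandoned.) At the end of Step 2,

$$D_h(R)\le\theta\quad\text{and}\quad\omega(R)\le2\ln(2K/\theta)+1=O(d\log n).$$

A light point found in Step 3 has value at most $n^2\theta=1/2$. Doubling $\pi$ doubles the value and does not affect lightness, so the invariant is preserved. There are at most $nL+1$ rounds.

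At the end we have at most $n$ heavy sets $C_v$, $v\in V$. The vector $2dy$ is a fractional hitting set for them, of weight $2d$. The greedy set cover algorithm [6] therefore finds a set $R'$ meeting all of them with $\omega(R')\le2d(1+\ln n)$.

Suppose that $R\cup R'$ is not a cover. By (1), it misses a point $(\xi,\pi)$ with $\pi\in[0,1]^W$ and $\sigma(\xi,\pi)\le-1$. The sets $C_i$ force $\xi_i\le h_i$ for $i\in A$.

Let $t\le1$ be largest such that $t\pi_v\le h_v$ for all $v\in W$. Then $t\ge2^{-L}$. The point $z=(\xi,t\pi)$ lies in $\Omega(h,R)$, is not hit by $R'$, and satisfies

$$-\theta\le\sigma(z)\le-t<-\eta.$$

So $t<1$, and hence $z_v=h_v<1$ for some $v\in W$. Every member of $C_v$ then hits $z$, which contradicts $R'\cap C_v\ne\emptyset$. □

### 2.6 Lower Bounds

A reduction from SAT has *gap* $t$ if it outputs an instance and a number $k>0$ such that the optimum is at most $k$ for satisfiable formulas, and at least $tk$ otherwise.

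**Proposition 14.** *(i)* [7] *For each fixed $d\ge3$, SAT reduces in polynomial time to weighted vertex cover in $d$-uniform hypergraphs with gap $d/2$.*

*(ii)* [18]; see also [8, 9]. *There are constants $c_0,c_1>0$ and a polynomial-time reduction from SAT formulas of length $s$ to set cover, with at most $s^{c_1}$ elements and sets in total, and with gap $c_0\ln s$.*

Part (i) holds trivially for $d=2$, using a single edge.

**Theorem 15.** *There is an absolute constant $c>0$ such that the following hold, even for instances with exact polynomial-time box oracles.*

1. *For every fixed $d\ge2$, SIC of arity $d$ is NP-hard to approximate within $c\,d\ln n$. This holds for both homogeneous and discrete instances, with $L=O(d\log n)$.*
2. *For every constant $C$, discrete SIC of arity 2 with one hidden variable is NP-hard to approximate within $C\ln n$.*

*Proof.* Given a formula, let $(U,\mathcal E)$ be the hypergraph from (i). Pad the formula to length $s\ge|U|$, and let $(Z,\mathcal F)$ be the set system from (ii).

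Form a product set cover instance. Its sets are the pairs $(v,F)\in U\times\mathcal F$, and the cost of $(v,F)$ is the weight of $v$. Its elements are the pairs $(T,e)$ with $T\in\mathcal E$ and $e\in Z^T$. The set $(v,F)$ covers $(T,e)$ if $v\in T$ and $e_v\in F$.

A selection covers everything exactly when each hyperedge has a vertex whose selected sets cover $Z$. The optimum is thus the product of the two optima, and the gap is $(d/2)c_0\ln s$. Let $m$ be the number of elements of the product.

For part 1, take 0-1 variables $x_{v,F}$, hidden variables $\pi_{v,j}$ for $(v,j)\in U\times Z$, and

$$\varphi(x,\pi)=m\sum_{v,F}\sum_{j\in F}x_{v,F}\,\pi_{v,j}-\sum_{(T,e)}\min_{v\in T}\pi_{v,e_v}.$$

This satisfies Definition 1, because products and minima are supermodular. If $x$ covers the product, each of the $m$ minima is at most the double sum, so $\varphi\ge0$. If $(T,e)$ is uncovered, set $\pi_{v,e_v}=1$ for $v\in T$ and all other hidden variables to 0. Then $\varphi\le-1$.

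We may let $\pi$ be real or 0-1. The oracle is linear programming in the first case and submodular function minimization in the second. We have $n\le s^{c_1+1}$ and $m\le n^d$, which gives part 1.

For part 2, number the elements of the product $1,\dots,m$, and denote its sets by $F_i$, $i\in A$. Put $B=|A|+1$. For $\pi\in\{0,\dots,m\}$, define

$$a_i(\pi)=\sum_{j\in F_i,\ j\le\pi}B^j,\qquad\varphi(x,\pi)=\sum_{i\in A}a_i(\pi)x_i-B^\pi\,\mathbf 1[\pi\ge1].$$

Each $a_i$ is nonnegative and nondecreasing, so this is an instance of arity 2. Its precision is $O(m\log B)$, and its oracle enumerates $\pi$.

If element $\pi\ge1$ is covered, the sum is at least $B^\pi$. Otherwise it is at most $|A|\sum_{1\le j<\pi}B^j<B^\pi$. So the feasible vectors are exactly the set covers. The instance has no more variables than the one in part 1, and it suffices to choose $d>C/c$ in the product. □

## 3 Application to GSD Problem

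Give each node a price $\pi_v\ge0$, and define

$$\varphi(x,\pi)=\beta+\sum_{v\in N}(\kappa_vx_v-b_v)\pi_v+\sum_{e=(v,v')\in E}c_e\max\{0,\ \gamma_e\pi_{v'}-\pi_v-\rho_e\}.\tag{8}$$

We assume that $x=u$ is feasible, which a linear program can check.

**Lemma 16.** *The function (8) satisfies Definition 1 with $d=2$ and $n=2|N|$. Its feasible vectors are exactly the feasible production plans.*

*Proof.* Fix $x$. By linear programming duality, the least shipping cost of a flow meeting the demands is

$$\sup_{\pi\ge0}\ \min_{0\le f\le c}\Big[\sum_v\pi_v(b_v-\kappa_vx_v)+\sum_{e=(v,v')}f_e(\rho_e+\pi_v-\gamma_e\pi_{v'})\Big]=\beta-\inf_{\pi\ge0}\varphi(x,\pi).$$

The value is $+\infty$ if no such flow exists. This proves the claim about feasibility.

Clearly $\varphi$ is nondecreasing in $x$. The term $\kappa_v(u_v-\xi_v)\pi_v$ is submodular in $(\xi_v,\pi_v)$. Since $\gamma_e>0$, every convex function of $\gamma_e\pi_{v'}-\pi_v$ is submodular as well. □

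**Theorem 17.** *GSD without a budget has a deterministic polynomial-time $O(\log|N|)$-approximation. GSD with a budget has a randomized polynomial-time $O(\log\ell)$-approximation, where $\ell$ is the input length. Both algorithms satisfy every constraint exactly.*

*Proof.* To minimize (8) over a box, take the least $x$ in the box and solve a linear program, with one auxiliary variable per arc.

If $x$ is infeasible, this program over $\pi\ge0$ has a negative optimum or is unbounded. Adding the constraint that the objective be at least $-1$ makes its optimum finite and negative. Standard size bounds [20] now give a computable integer $q=\ell^{O(1)}$ such that every infeasible $x$ has

$$\varphi(x,\pi)\le-2^{-q}\quad\text{for some }\pi\in[0,2^q]^N.$$

Enlarge $q$, keeping it polynomial, so that

- $\beta\le2^q$ and $u_v\le2^q$ for all $v$;
- $\varphi(x,\cdot)$ is $2^q$-Lipschitz in the maximum norm;
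- $2^{-q}\le n^{-16}/(4q+1)$.

Without a budget, $4^q\varphi$ is homogeneous of precision $3q$ and has an exact oracle. Theorem 13 applies.

With a budget, use

$$\varphi'(x,\pi')=2^{q+1}\varphi\big(x,\,2^{-3q-1}\pi'\big),\qquad\pi'\in\{0,\dots,2^{4q+1}\}^N.$$

Rounding a real $\pi'$ to the grid changes $\varphi'$ by at most $2^{-q}$. So every infeasible $x$ has a grid point of value at most $-2+2^{-q}\le-1$, while feasible vectors remain feasible. Also $|\varphi'|\le2^{3q+2}$. The instance is therefore discrete of precision $4q+1$. Solving the linear program and rounding is an oracle with error $2^{-q}$, which is within the permitted error. Theorem 12 applies. □

Since GSD contains set cover, Proposition 14(ii) shows that both ratios are optimal up to a constant factor unless P = NP.

The note after Theorem 12, with $q$ enlarged to absorb the number of constraints, gives a version with several scenarios.

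**Corollary 18.** *Suppose that one production plan must be feasible in each of a list of scenarios, each with its own arcs, batch sizes, yields, demands and budget. This problem has a randomized polynomial-time $O(\log\ell)$-approximation, where $\ell$ is the total input length.*

Taking one scenario per demand node gives source location with flow-cost bounds in arc-capacitated networks.

**Running Time.** Each guess $\Gamma$ uses $O(n^2\log n)$ vectors $y$, and each vector needs polynomially many oracle calls. For GSD, a call is one linear program. All numbers keep polynomial length. In Theorem 12, box corners are integers bounded by $2^L$. In Theorem 13, each $p^v$ is an initial point or comes from a probe on a box whose price bounds are 0 or powers of two in $[2^{-L},1]$.
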